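\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,microtype,booktabs,xspace}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\algname}[1]{\textsf{#1}\xspace}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\sqn}[1]{\left\|#1\right\|^2}
\newcommand{\Exp}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\ks}{\kappa_\star}
\newcommand{\zs}{\zeta_\star}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
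\DeclareMathOperator{\ran}{ran}

\title{\bf Explicit Personalization and Local Training:\\
The Exact Limit of Communication Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local training and personalization both save communication in federated learning. The algorithm \algname{Scafflix} of Yi, Condat and Richt\'arik combines them and needs $\mathcal{O}(\sqrt{\kappa_{\max}}\log\epsilon^{-1})$ rounds with exact gradients, where $\kappa_{\max}$ is the worst condition number among the clients. We determine the largest possible saving. For any number of clients, any individual smoothness, strong convexity and personalization parameters, and any number of rounds, we give the minimax distance to the solution in closed form. A new algorithm, \algname{Chebflix}, approaches this value geometrically in its number of local steps, and in high dimension no randomized first-order algorithm does better. The optimal rate depends on an explicit number $\ks\leq\kappa_{\max}$, which can stay bounded when both the worst and the averaged condition numbers diverge. A stationary variant, \algname{Splitflix}, comes arbitrarily close to the optimal rate with the same stochastic gradients as \algname{Scafflix} and, in order of magnitude, no more local steps.
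\end{abstract}

\tableofcontents

\section{Introduction}

In Federated Learning (FL), $n$ clients train a model together while their data stay with them. Client $i\in[n]\eqdef\{1,\ldots,n\}$ has a loss $f_i:\R^d\to\R$, and the standard goal is to minimize the average loss. The scarce resource is the number of communication rounds. \emph{Local Training} (LT) saves rounds by letting the clients take many gradient steps in each of them. \emph{Personalization} saves rounds by letting each client rely in part on its own minimizer $x_i^\star$ of $f_i$, which it can find alone.

The model of \citet{FLIX} makes the second mechanism explicit. Given weights $\alpha_i\in(0,1]$, one computes the solution $x^\star$ of
\begin{equation}\label{eq:FLIX}\tag{FLIX}
\min_{x\in\R^d}\ \frac1n\sum_{i=1}^n\tilde f_i(x),\qquad
\tilde f_i(x)\eqdef f_i\big(\alpha_ix+(1-\alpha_i)x_i^\star\big),
\end{equation}
and client $i$ deploys $\tilde x_i^\star\eqdef\alpha_ix^\star+(1-\alpha_i)x_i^\star$. Standard FL is the case $\alpha_i\equiv1$.

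Let $f_i$ be $L_i$-smooth and $\mu_i$-strongly convex. \citet{Scafflix} designed an LT method for \eqref{eq:FLIX}, called \algname{Scafflix}. With exact gradients, their main theorem gives a communication complexity of $\mathcal{O}(\sqrt{\kappa_{\max}}\log\epsilon^{-1})$, where $\kappa_{\max}\eqdef\max_iL_i/\mu_i$. In this bound one badly conditioned client slows down everybody, and the $\alpha_i$ act only inside the logarithm. Momentum methods depend instead on
\[
\bar\kappa\eqdef\frac{\sum_i\alpha_i^2L_i}{\sum_i\alpha_i^2\mu_i}\leq\kappa_{\max},
\]
but they make no use of LT. This leads to the question we study:
\begin{quote}\em
What is the smallest error that local training and personalization can guarantee after $R$ rounds of communication?
\end{quote}

We answer it exactly. Let
\begin{equation}\label{eq:constants}
m_i\eqdef\alpha_i^2\mu_i,\qquad M_i\eqdef\alpha_i^2L_i,\qquad w_i\eqdef M_i-m_i,
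\end{equation}
and let $m$, $M$, $W$ be the sums of these numbers over $i$. We call client $i$ \emph{dominant} if $w_i>W/2$. Define
\begin{equation}\label{eq:kappa}
W_+\eqdef\max\Big(\frac W2,\max_iw_i\Big),\qquad W_-\eqdef W-W_+,\qquad
\ks\eqdef1+\frac{W_+W_-}{mM},
\end{equation}
and define $\theta>0$ by $\coth\theta=\sqrt{\ks}$. Our results are as follows.

\begin{enumerate}
\item The minimax value of $\norm{x^R-x^\star}/\norm{x^0-x^\star}$ after $R$ rounds is
\begin{equation}\label{eq:ER}
\cE_R\eqdef\frac1{\cosh R\theta}\quad(R\text{ even}),\qquad
\cE_R\eqdef\frac{\bar\kappa-1}{\bar\kappa+1}\cdot\frac{\cosh\theta}{\cosh R\theta}\quad(R\text{ odd}).
\end{equation}
The upper bound comes from a new algorithm, \algname{Chebflix} (Theorem~\ref{th:cheb}). The lower bound holds for all randomized algorithms, with any finite number of local gradient evaluations and messages of any size (Theorem~\ref{th:lower}).

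\item The best possible contraction factor per round for the squared error is therefore
\begin{equation}\label{eq:zetastar}
e^{-2\theta}=1-\zs,\qquad\text{where}\qquad\zs\eqdef\frac2{1+\sqrt{\ks}}.
\end{equation}
Under the stochastic assumptions of \citet{Scafflix}, the stationary variant \algname{Splitflix} achieves $1-(1-6\tau)\zs$ for any small $\tau>0$. For fixed $\tau$, its bound on the number of local steps is at most a constant times that of \algname{Scafflix} (Theorem~\ref{th:main} and Corollary~\ref{cor:main}).

\item We obtain the precise worth of personalization. A common weight $\alpha_i\equiv\alpha$ leaves the optimal rate unchanged. Unequal weights can improve it by an unbounded factor, even when all clients have the same $L_i$ and $\mu_i$ (Section~\ref{sec:examples}).
\end{enumerate}

\section{Related work}

\subsection{Local training, momentum and splitting methods}\label{sec:related}

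LT became popular with \algname{FedAvg} \citep{FedAvg}. \algname{Scaffold} \citep{Scaffold} removed its bias by means of control variates, and \algname{Scaffnew} \citep{ProxSkip} showed that plain local gradient steps give a square-root dependence on the condition number. \algname{Scafflix} adds individual stepsizes and personalization to \algname{Scaffnew}. Other work reduces the local computation \citep{GradSkip}, sharpens the analysis \citep{HuHuang}, proves a linear speedup in $n$ \citep{Guo}, exploits Hessian similarity \citep{Tovmasyan}, or assumes strong convexity of the average only, with a non-accelerated rate \citep{DaiYan}.

With one gradient per round, the best method is \algname{ITEM} \citep{ITEM}, whose stationary limit is the triple momentum method \citep{TMM}. On \eqref{eq:FLIX} it contracts the distance to $x^\star$ by $1-1/\sqrt{\bar\kappa}$ per round asymptotically, and it is exactly optimal among black-box gradient methods \citep{DroriTaylor}. \citet{ProxITEM} extended it to composite problems. On quadratics, the Chebyshev iteration is faster and is optimal \citep{Nemirovski}. Without a dominant client, \eqref{eq:ER} is the Chebyshev bound. Thus LT recovers, for all smooth strongly convex losses, the guarantee that momentum has on quadratics.

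Our algorithms belong to a third family, in which the local steps approximate a proximal step \citep{FedSplit,Sadiev}. \algname{FedSplit} \citep{FedSplit} applies Peaceman--Rachford splitting to FL, and \citet{GiselssonBoyd} gave the tight rate of this splitting and studied the choice of the metric. The closest work to ours is that of \citet{BR}. They move quadratic terms between \emph{two} functions and optimize the resulting Peaceman--Rachford rate. For $n=2$, their factor per pair of consecutive proximal steps is our $e^{-2\theta}$, and they show that it is tight for their method. When no client is dominant, the asymptotic factor $e^{-\theta}$ with exact proximal steps can also be derived by combining their idea with a diagonal metric. We do not claim these two asymptotic upper bounds. To our knowledge, the rate for general $n$, the exact value for every $R$, the matching lower bound over all algorithms, and the attainment of the rate by local stochastic steps are new. Varying the parameters of a splitting method over time, as \algname{Chebflix} does, is a classical way to accelerate it \citep{CP}.

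\subsection{Personalization and lower bounds in FL}

\citet{HR} model personalization by a penalty on the spread of the local models, and \citet{Hanzely} give lower bounds and order-optimal methods for that objective. We work with the explicit model \eqref{eq:FLIX}. For standard FL with common constants, \citet{AS} proved that $\Omega(\sqrt{L/\mu}\log\epsilon^{-1})$ rounds are needed by algorithms that obey a span condition. Their instance splits a chain between two groups of clients, and ours builds on this idea. To reach the exact value we close the chain into a cycle, mask the first round, and let each client belong to both groups in different directions. We remove the span condition by random rotation and flattening, a technique we take from \citet{WS} and \citet{Graph}.

\section{Proposed algorithms and convergence analysis}

We keep the three assumptions of \citet{Scafflix}. We suppose that $n\geq2$, $\alpha_i>0$ and $L_i>\mu_i$. A client with $\alpha_i=0$ plays no role in \eqref{eq:FLIX}, and for the upper bounds $L_i$ can always be increased slightly.

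\begin{assumption}[Smoothness and strong convexity]\label{as:1}
Each $f_i$ is $L_i$-smooth and $\mu_i$-strongly convex, with $L_i>\mu_i>0$.
\end{assumption}

\begin{assumption}[Unbiasedness]\label{as:2}
Conditionally on the past, a stochastic gradient $g$ drawn by client $i$ at a point $\tilde y$ has mean $\nabla f_i(\tilde y)$.
\end{assumption}

\begin{assumption}[Expected smoothness]\label{as:3}
There are $A_i\geq L_i$ and $C_i\geq0$ such that, conditionally on the past,
$\mathbb{E}\sqn{g-\nabla f_i(\tilde x_i^\star)}\leq2A_iD_{f_i}(\tilde y,\tilde x_i^\star)+C_i$.
Here $D_f(y,x)\eqdef f(y)-f(x)-\langle\nabla f(x),y-x\rangle$.
\end{assumption}

Both algorithms solve a fixed-point form of \eqref{eq:FLIX}. Let
\begin{equation}\label{eq:N}
N_i(y)\eqdef\frac{(M_i+m_i)y-2\nabla\tilde f_i(y)}{w_i},\qquad
t_i\eqdef\frac{w_i}{M+m},\qquad t_\pm\eqdef\frac{W_\pm}{M+m}.
\end{equation}
The function $\tilde f_i-\frac{m_i}2\sqn{\cdot}$ is convex and $w_i$-smooth, so its gradient is cocoercive and $N_i$ is nonexpansive. The optimality condition reads $x^\star=\sum_it_iN_i(x^\star)$. We define $\eta\geq0$ and $\theta_\pm$ by
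\begin{equation}\label{eq:eta}
\sinh\eta=(t_+-t_-)\sinh\theta,\qquad\theta_+\eqdef\theta-\eta,\qquad\theta_-\eqdef\theta+\eta,
\end{equation}
and we set $\sigma(i)\eqdef+$ if client $i$ is dominant and $\sigma(i)\eqdef-$ otherwise. Without a dominant client, $\eta=0$ and the signs do not matter.

The server holds an estimate $x$ of $x^\star$, and client $i$ holds an estimate $u_i$ of $N_i(x^\star)$, which acts as a control variate. In one round, given a parameter $a_i\in[0,1)$, client $i$ uses local steps to approximately solve
\[
z=N_i(y),\qquad y=x+a_i(z-u_i),
\]
and sends the single vector $o_i\approx z-a_iy$. The next state is the solution of the linear equations $u_i-a_ix=o_i$, $i\in[n]$, and $x=\sum_it_iu_i$.

To absorb gradient noise, \algname{Splitflix} (Algorithm~\ref{alg:split}) uses slightly looser constants. For a tolerance $\tau\in(0,\frac1{12}]$, let
\begin{equation}\label{eq:prime}
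\mu_i'\eqdef(1-\tau)\mu_i,\qquad L_i'\eqdef(1+\tau)L_i+\tau\ks\mu_i.
\end{equation}
A prime marks any quantity computed from $(\mu_i',L_i')$ in place of $(\mu_i,L_i)$. Given stepsizes $\gamma_i$, the remaining parameters are
\begin{equation}\label{eq:params}
a_i\eqdef e^{-\theta'_{\sigma'(i)}},\qquad
D\eqdef1-\sum_{i=1}^nt_i'a_i,\qquad
\beta_i\eqdef\frac{\gamma_i(L_i'-\mu_i')}2,\qquad
K_i\eqdef\left\lceil\frac3{\tau\beta_i(1-a_i)}\right\rceil.
\end{equation}

\begin{algorithm}[t]
\caption{\algname{Splitflix} for \eqref{eq:FLIX}}\label{alg:split}
\begin{algorithmic}[1]
\STATE \textbf{input:} $x^0\in\R^d$, tolerance $\tau$, stepsizes $\gamma_i$, parameters \eqref{eq:params}
\STATE $u_i^0\eqdef v_i^0\eqdef\frac{L_i'+\mu_i'}{L_i'-\mu_i'}x^0$ for all $i$ \hfill$\diamond$ {\small so that $x^0=\sum_it_i'u_i^0$}
\FOR{rounds $k=0,1,\ldots$}
\FOR{all clients $i$ in parallel}
\STATE $z^0\eqdef(1-\zs')v_i^k+\zs'u_i^k$ \hfill$\diamond$ {\small warm start}
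\FOR{$j=0,\ldots,K_i-1$}
\STATE $y^j\eqdef x^k+a_i(z^j-u_i^k)$
\STATE draw a stochastic gradient $g^j$ of $f_i$ at $\alpha_iy^j+(1-\alpha_i)x_i^\star$
\STATE $z^{j+1}\eqdef(1-\beta_i)z^j+\gamma_i\frac{L_i'+\mu_i'}2y^j-\frac{\gamma_i}{\alpha_i}g^j$ \hfill$\diamond$ {\small local step}
\ENDFOR
\STATE keep $v_i^{k+1}\eqdef z^{K_i}$ and send $o_i\eqdef\frac1{K_i}\sum_{j=0}^{K_i-1}(z^j-a_iy^j)$
\ENDFOR
\STATE the server broadcasts $x^{k+1}\eqdef\frac1D\sum_it_i'o_i$ \hfill$\diamond$ {\small one communication round}
\STATE each client sets $u_i^{k+1}\eqdef o_i+a_ix^{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next theorem is our counterpart of Theorem~1 of \citet{Scafflix}. Its index $k$ counts communication rounds. All proofs are in the Appendix.

\begin{theorem}[linear convergence at a near-optimal rate]\label{th:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $\tau\in(0,\frac1{12}]$, and let $0<\gamma_i\leq\min\big(\frac\tau{2A_i},\frac1{\ks\mu_i}\big)$ for all $i$. With $u_i^\star\eqdef N_i'(x^\star)$, set
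\begin{equation}\label{eq:Psi}
\Psi^k\eqdef\frac2D\sum_{i=1}^nt_i'\left(\frac{\sqn{u_i^k-u_i^\star-a_i(x^k-x^\star)}}{1-a_i^2}+\frac{\sqn{v_i^k-u_i^\star}}{\beta_iK_i}\right).
\end{equation}
The iterates of \algname{Splitflix} satisfy $\sqn{x^k-x^\star}\leq\Psi^k$ and
\begin{equation}\label{eq:main}
\Exp{\Psi^k}\leq(1-\zeta)^k\Psi^0+\frac{3\sum_i\gamma_iC_i}{\sum_i\alpha_i^2\mu_i}
\end{equation}
for all $k\geq0$, where
\begin{equation}\label{eq:zeta}
\zeta\eqdef(1-\tau)\zs'\geq(1-6\tau)\frac2{1+\sqrt{\ks}}.
\end{equation}
The number of local steps per round satisfies $K_i\leq53\,\zeta/(\tau^2\gamma_i\mu_i)$.
\end{theorem}

To compare rates, note that $W_+W_-\leq W^2/4$ and $\ks=(1+W_-/m)(m+W_+)/M$. Hence
\begin{equation}\label{eq:compare}
\ks\leq\frac{(\bar\kappa+1)^2}{4\bar\kappa}\leq\bar\kappa\leq\kappa_{\max}
\qquad\text{and}\qquad
\ks\leq1+\frac{W_-}m\leq2\ks.
\end{equation}
So the strong convexity of all clients is pooled, and the smoothness constant of a dominant client affects $\ks$ by a factor of at most 2.

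We now turn to the personalized models $\tilde x_i^k\eqdef\alpha_ix^k+(1-\alpha_i)x_i^\star$. Let $\bar\mu\eqdef\sum_i\alpha_i^2\mu_i/\sum_i\alpha_i^2$ and $\tilde\Psi^0\eqdef(\frac1n\sum_i\alpha_i^2)\Psi^0$. The stepsizes affect $\tilde\Psi^0$ by a factor of at most $1+\tau$.

\begin{corollary}[communication and local complexity]\label{cor:main}
In Theorem~\ref{th:main}, choose
$\gamma_i=\min\big(\frac\tau{2A_i},\frac1{\ks\mu_i},\frac{\epsilon\bar\mu}{6C_i}\big)$,
omitting the last term if $C_i=0$, and suppose that $0<\epsilon\leq\tilde\Psi^0$. Then $\frac1n\sum_i\mathbb{E}\sqn{\tilde x_i^R-\tilde x_i^\star}\leq\epsilon$ for some number of rounds
\begin{equation}\label{eq:rounds}
R\leq\left\lceil\frac{1+\sqrt{\ks}}{2(1-6\tau)}\log\frac{2\tilde\Psi^0}\epsilon\right\rceil,
\end{equation}
and the total number of stochastic gradients drawn by client $i$ in these rounds is
\begin{equation}\label{eq:steps}
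\mathcal{O}\left(\frac1{\tau^2}\max\left(\frac{A_i}{\tau\mu_i},\ \ks,\ \frac{C_i}{\epsilon\bar\mu\mu_i}\right)\log\frac{2\tilde\Psi^0}\epsilon\right).
\end{equation}
\end{corollary}

Up to the logarithm, Corollary~2 of \citet{Scafflix} requires $T$ steps from every client and $\sqrt T$ rounds, where $T=\max_j\max\big(\frac{A_j}{\mu_j},\frac{C_j}{\epsilon\mu_{\min}\mu_j}\big)$ and $\mu_{\min}=\min_j\mu_j$. Since $\ks\leq\kappa_{\max}\leq T$ and $\bar\mu\geq\mu_{\min}$, the factors in front of the logarithms in \eqref{eq:rounds} and \eqref{eq:steps} are $\mathcal{O}(\sqrt T)$ and $\mathcal{O}(T)$ for fixed $\tau$, and they can be far smaller. Minibatching would remove the $C_j$ from the round count of \algname{Scafflix}, but it would leave $\kappa_{\max}$.

With exact gradients, no tolerance is needed, and time-varying parameters give the best constant at every round. For $k\geq0$ and $\sigma\in\{+,-\}$, let
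\begin{equation}\label{eq:phi}
\eta_k\eqdef\begin{cases}\eta&k\text{ odd},\\0&k\text{ even},\end{cases}\qquad
\phi_k^\sigma\eqdef k\theta-\sigma\eta_k,\qquad p_k^\sigma\eqdef\sinh\phi_k^\sigma.
\end{equation}
The resulting method is \algname{Chebflix} (Algorithm~\ref{alg:cheb}). It does not need to know the number of rounds in advance.

\begin{algorithm}[t]
\caption{\algname{Chebflix} for \eqref{eq:FLIX}}\label{alg:cheb}
\begin{algorithmic}[1]
\STATE \textbf{input:} $x^0\in\R^d$, number of local steps $K\geq1$; set $u_i^0\eqdef0$
\FOR{rounds $k=1,2,\ldots$}
\FOR{all clients $i$ in parallel}
\STATE $a_{i,k}\eqdef p_{k-1}^{-\sigma(i)}/p_k^{\sigma(i)}$ and $z^0\eqdef u_i^{k-1}$ \hfill$\diamond$ {\small $a_{i,1}=0$}
\FOR{$j=0,\ldots,K-1$}
\STATE $y^j\eqdef x^{k-1}+a_{i,k}(z^j-u_i^{k-1})$ and $z^{j+1}\eqdef N_i(y^j)$ \hfill$\diamond$ {\small one gradient of $f_i$}
\ENDFOR
\STATE send $o_i\eqdef z^K-a_{i,k}y^{K-1}$
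\ENDFOR
\STATE the server broadcasts $x^k\eqdef\big(\sum_it_io_i\big)/\big(1-\sum_it_ia_{i,k}\big)$
\STATE each client sets $u_i^k\eqdef o_i+a_{i,k}x^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[exact upper bound]\label{th:cheb}
Under Assumption~\ref{as:1}, for all $R,K\geq1$, \algname{Chebflix} satisfies
\[
\norm{x^R-x^\star}\leq\big(1+c_Re^{-K\theta_+}\big)\,\cE_R\norm{x^0-x^\star}.
\]
Here $\theta_+>0$, and $c_R$ depends only on $R$ and $(\alpha_i,\mu_i,L_i)_{i\in[n]}$.
\end{theorem}

For the converse, an \emph{$(R,K)$-algorithm} is any measurable procedure of the following kind. All parties know $x^0$, the constants $(\alpha_i,\mu_i,L_i)_{i\in[n]}$ and a random seed. Client $i$ is also given $x_i^\star$. In each of $R$ rounds, each client evaluates its own $f_i$ and $\nabla f_i$ at up to $K$ adaptively chosen points. At the end of each round, all information is shared. After round $R$, the procedure outputs a point $\hat x$.

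\begin{theorem}[matching lower bound]\label{th:lower}
Fix $(\alpha_i,\mu_i,L_i)_{i\in[n]}$, integers $R,K\geq1$, and $\epsilon\in(0,1)$. For all sufficiently large $d$ and every $(R,K)$-algorithm on $\R^d$, there are functions $f_i$ satisfying Assumption~\ref{as:1} such that $x^\star\neq x^0$ and, with probability at least $1-\epsilon$,
\[
\norm{\hat x-x^\star}\geq(1-\epsilon)\,\cE_R\norm{x^0-x^\star}.
\]
\end{theorem}

Together, Theorems~\ref{th:cheb} and~\ref{th:lower} give
\[
\inf_{K}\ \sup_d\ \inf_{(R,K)\text{-algorithms}}\ \sup_{f_1,\ldots,f_n}\ \frac{\mathbb{E}\norm{\hat x-x^\star}}{\norm{x^0-x^\star}}=\cE_R\qquad\text{for every }R\geq1.
\]
The proof also shows that no algorithm of this kind can guarantee $\mathbb{E}\sqn{x^k-x^\star}\leq(1-\zeta)^k\Psi^0$ with $\zeta>\zs$ (Remark~\ref{rem:psi}). So \eqref{eq:zeta} is sharp up to the factor $1-6\tau$.

\section{Comparisons and examples}\label{sec:examples}

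\paragraph{Comparison with earlier guarantees.}
Table~\ref{tab:rates} lists what known results give for \eqref{eq:FLIX}. The gain over \algname{Scafflix} and \algname{FedSplit} is unbounded. The two momentum methods are the strongest competitors. For large $\ks$, even the better of them needs about twice as many rounds as \algname{Chebflix}, or more, by \eqref{eq:compare}. Theorem~\ref{th:lower} shows that no further gain is possible.

\begin{table}[t]
\centering
\caption{The coefficient $c$ in the guarantee of $c\log\epsilon^{-1}$ rounds for squared error $\epsilon$, with exact gradients, to leading order in the condition number shown. For \algname{Prox-ITEM}, a dominant client supplies the proximal term and its strong convexity is moved to the smooth term. One iteration then takes two rounds.}\label{tab:rates}
\medskip
\begin{tabular}{ll}
\toprule
Method&$c$\\
\midrule
\algname{Scafflix} \citep{Scafflix}&$\sqrt{\kappa_{\max}}$\\[2pt]
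\algname{FedSplit} \citep{FedSplit}&$\frac14\sqrt{\max_iM_i/\min_im_i}$\\[2pt]
\algname{ITEM} \citep{ITEM}&$\frac12\sqrt{\bar\kappa}$\\[2pt]
\algname{Prox-ITEM} \citep{ProxITEM}, with a dominant client&$\sqrt{1+W_-/m}$\\[2pt]
\citet{BR}, for $n=2$ only&$\frac12\sqrt{\ks}$\\
\midrule
\algname{Chebflix} and the lower bound, for every $n$&$\frac12\sqrt{\ks}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{No dominant client.}
Here $\cosh\theta=\frac{\bar\kappa+1}{\bar\kappa-1}$, so $\cE_R=1/T_R\big(\frac{\bar\kappa+1}{\bar\kappa-1}\big)$ for all $R$, where $T_R$ is the Chebyshev polynomial of degree $R$.

\paragraph{One nearly flat client.}
Let $\alpha_i\equiv1$, $L_i\equiv L$, $\mu_i=L/2$ for $i\geq2$, and $\mu_1\to0$. Then $\kappa_{\max}\to\infty$, while $\ks\leq\bar\kappa\leq4$.

\paragraph{Equal personalization.}
If $\alpha_i\equiv\alpha$, then $\cE_R$ does not depend on $\alpha$, and the minimax error of the personalized models is $\alpha\cE_R\norm{x^0-x^\star}$. The saving is additive, about $\theta^{-1}\log(1/\alpha)$ rounds. This is the effect that \citet{Scafflix} identified, and in the worst case there is no other.

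\paragraph{Unequal personalization.}
Let all clients have the same constants, with $\kappa=L/\mu$. Take $\alpha_1=1$ and $\alpha_i=\alpha$ for $i\geq2$, with $\lambda\eqdef(n-1)\alpha^2<1$. Then $\kappa_{\max}=\bar\kappa=\kappa$, but
\[
\ks=1+\frac\lambda{(1+\lambda)^2}\cdot\frac{(\kappa-1)^2}\kappa\leq1+(n-1)\alpha^2\kappa.
\]
The communication complexity is $\mathcal{O}\big((1+\alpha\sqrt{n\kappa})\log\epsilon^{-1}\big)$. Here the two mechanisms multiply: LT gives the square root and personalization gives the factor $\alpha$.

\section{Conclusion}

We have found the minimax error for \eqref{eq:FLIX}, and hence for standard strongly convex FL, after any number of rounds. Local stochastic gradient steps come arbitrarily close to the corresponding rate. The optimality concerns rounds, the distance to the solution, known constants and high dimension. We do not claim that the local computation is optimal: momentum methods use fewer exact gradients, and the noise term in \eqref{eq:main}, like that of \algname{Scafflix}, has no speedup in $n$. We have not run experiments. The exact minimax error for a fixed number $K$ of local steps remains open.

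\appendix

\section{Analysis of \algname{Chebflix}}

\subsection{Identities and notation}\label{app:id}

\paragraph{Scalar identities.}
Let $s\eqdef t_++t_-=\sum_it_i=\frac{\bar\kappa-1}{\bar\kappa+1}<1$ and $\delta\eqdef t_+-t_-$. Since $n\geq2$, we have $t_->0$. By \eqref{eq:kappa}, $\sinh^2\theta=mM/(W_+W_-)$, that is,
\[
(s^2-\delta^2)\sinh^2\theta=4t_+t_-\sinh^2\theta=1-s^2.
\]
With \eqref{eq:eta}, this gives $\cosh\eta=s\cosh\theta$. Hence
\begin{equation}\label{eq:ER2}
\cE_R=\frac{\cosh\eta_R}{\cosh R\theta}.
\end{equation}
It also gives $\sinh\theta_{-\sigma}=\sinh(\theta+\sigma\eta)=(s+\sigma\delta)\sinh\theta\cosh\theta=t_\sigma\sinh2\theta$, so $0<\theta_+\leq\theta\leq\theta_-$. Put $\chi\eqdef t_+t_-\sinh2\theta$. Using $\theta_++\theta_-=2\theta$, we obtain
\begin{equation}\label{eq:id}
t_+\sinh\theta_+=t_-\sinh\theta_-=\chi,\qquad
t_+\cosh\theta_++t_-\cosh\theta_-=1,\qquad
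2\chi\tanh\theta=1-s^2.
\end{equation}

\paragraph{Two groups of clients.}
We define probability vectors $\pi^+,\pi^-$ on $[n]$ with $t_i=t_+\pi_i^++t_-\pi_i^-$. If no client is dominant, let $\pi_i^+=\pi_i^-=t_i/s$. Otherwise, let $\pi^+$ be concentrated on the dominant client, and let $\pi_i^-=t_i/t_-$ on the other clients. In both cases, $\pi_i^\sigma>0$ implies that the parameters of client $i$ are those attached to the sign $\sigma$. For $u=(u_i)_{i\in[n]}$, let
\[
\bar u^\sigma\eqdef\sum_i\pi_i^\sigma u_i,\qquad
\cV^\sigma\eqdef\sum_i\pi_i^\sigma\sqn{u_i-\bar u^\sigma}.
\]
If there is a dominant client, then $\cV^+=0$.

Call $(x,u)$ \emph{consistent} if $x=\sum_it_iu_i$. Every server step of either algorithm produces a consistent pair, with primed weights for \algname{Splitflix}. For such a pair, \eqref{eq:id} gives $\sum_\sigma t_\sigma(\bar u^\sigma-\cosh(\theta_\sigma)x)=0$. By \eqref{eq:id} again, there is then a vector $\xi$ with
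\begin{equation}\label{eq:xi}
\bar u^\sigma=\cosh(\theta_\sigma)\,x+\sigma\sinh(\theta_\sigma)\,\xi\qquad\text{for both signs }\sigma.
\end{equation}

\paragraph{Centering.}
In Appendices~\ref{app:cheb} and~\ref{app:split}, all variables denote errors. We subtract $x^\star$ from $x$ and $y$. We subtract $u_i^\star$ from $u_i$, $v_i$ and $z$, where $u_i^\star=N_i(x^\star)$ for \algname{Chebflix} and $u_i^\star=N_i'(x^\star)$ for \algname{Splitflix}. We subtract $u_i^\star-ax^\star$ from $o_i$, where $a$ is the current parameter of client $i$. This preserves consistency and the formulas for $z^0$, $y^j$, $o_i$ and the server step. We will use the identity
\begin{equation}\label{eq:swap}
\sqn{z-ay}-\sqn{y-az}=(1-a^2)\big(\sqn z-\sqn y\big).
\end{equation}

\subsection{Proof of Theorem~\ref{th:cheb}}\label{app:cheb}

Fix $R$. Define positive weights backwards in time by
\[
\omega_R^\sigma\eqdef\frac{p_R^{-\sigma}}{p_R^++p_R^-},\qquad
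\omega_k^\sigma\eqdef\omega_{k+1}^{-\sigma}\quad(1\leq k<R),
\]
so that $\omega_k^++\omega_k^-=1$. Let $\lambda_{i,k}\eqdef\sum_\sigma\omega_k^\sigma\pi_i^\sigma(p_k^\sigma/\sinh\theta_\sigma)^2>0$ and
\[
\cP_k(x,u)\eqdef\sum_i\lambda_{i,k}\sqn{x-a_{i,k}u_i},\qquad
\cQ_k(x,u)\eqdef\sum_i\lambda_{i,k}\sqn{u_i-a_{i,k}x}.
\]
These forms measure the errors in the inputs and in the messages of round $k$, respectively. Since $p_1^\sigma=\sinh\theta_\sigma$ and $a_{i,1}=0$, we have $\cP_1(x,u)=\sqn x$ for every pair $(x,u)$.

\begin{lemma}\label{lem:forms}
For every consistent pair, $\cP_{k+1}\leq\cQ_k$ for $1\leq k<R$, and $\sqn x\leq\cE_R^2\cQ_R$.
\end{lemma}

\begin{proof}
Let $X_k^\sigma\eqdef\cosh(\phi_k^\sigma)x+\sigma\sinh(\phi_k^\sigma)\xi$. Since $\phi_k^\sigma=\phi_{k-1}^{-\sigma}+\theta_\sigma$, the addition formulas and \eqref{eq:xi} give
\[
p_k^\sigma\bar u^\sigma-p_{k-1}^{-\sigma}x=\sinh(\theta_\sigma)X_k^\sigma,\qquad
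p_{k+1}^\sigma x-p_k^{-\sigma}\bar u^\sigma=\sinh(\theta_\sigma)X_k^{-\sigma}.
\]
Splitting each group into its mean and its variance, we get
\[
\cQ_k=\sum_\sigma\omega_k^\sigma\left(\sqn{X_k^\sigma}+\frac{(p_k^\sigma)^2\cV^\sigma}{\sinh^2\theta_\sigma}\right),\qquad
\cP_{k+1}=\sum_\sigma\omega_k^{-\sigma}\left(\sqn{X_k^{-\sigma}}+\frac{(p_k^{-\sigma})^2\cV^\sigma}{\sinh^2\theta_\sigma}\right).
\]
Therefore
\[
\cQ_k-\cP_{k+1}=\big(\omega_k^-(p_k^-)^2-\omega_k^+(p_k^+)^2\big)\left(\frac{\cV^-}{\sinh^2\theta_-}-\frac{\cV^+}{\sinh^2\theta_+}\right).
\]
Without a dominant client, this is zero. With one, $\cV^+=0$, and it suffices to show that $\omega_k^+/\omega_k^-\leq\varrho_k^2$, where
\[
\varrho_k\eqdef\frac{p_k^-}{p_k^+}=\frac{\tanh k\theta+\tanh\eta_k}{\tanh k\theta-\tanh\eta_k}\geq1.
\]
The sequence $\varrho_k$ is nonincreasing along each parity class. If $R-k$ is even, then $\omega_k^+/\omega_k^-=\varrho_R\leq\varrho_k\leq\varrho_k^2$. If $R-k$ is odd, then $\omega_k^+/\omega_k^-=1/\varrho_R\leq1$. This proves the first claim.

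For the second, $\sum_\sigma p_R^{-\sigma}X_R^\sigma=\sinh(2R\theta)x$ and $p_R^++p_R^-=2\sinh(R\theta)\cosh\eta_R$. By \eqref{eq:ER2}, $x=\cE_R\sum_\sigma\omega_R^\sigma X_R^\sigma$, and the claim follows from the convexity of the squared norm.
\end{proof}

Now consider client $i$ in round $k$, and write $a=a_{i,k}$. We have $0\leq a\leq e^{-\theta_{\sigma(i)}}\leq e^{-\theta_+}$. The map $z^j\mapsto z^{j+1}$ is $a$-Lipschitz, and $y^0=x^{k-1}$, so
\[
\norm{z^K-z^{K-1}}\leq a^{K-1}\norm{z^1-z^0}\leq a^{K-1}\big(\|x^{k-1}\|+\|u_i^{k-1}\|\big).
\]
Nonexpansiveness gives $\|z^K\|\leq\|y^{K-1}\|$. By \eqref{eq:swap} and the definition of $y^{K-1}$,
\begin{equation}\label{eq:local}
\|u_i^k-ax^k\|=\norm{o_i}\leq\|y^{K-1}-az^K\|\leq\|x^{k-1}-au_i^{k-1}\|+a^K\big(\|x^{k-1}\|+\|u_i^{k-1}\|\big).
\end{equation}
Let $q_k\eqdef\cQ_k(x^k,u^k)^{1/2}$. For $k=1$ we have $a=0$, and \eqref{eq:local} gives $q_1\leq\norm{x^0}$. For $k\geq2$, the vectors $x^{k-1}$ and $u_i^{k-1}$ are fixed linear combinations of the messages of round $k-1$, each of which has a positive weight in $\cQ_{k-1}$. Their norms are therefore at most a constant times $q_{k-1}$. By \eqref{eq:local}, Minkowski's inequality and Lemma~\ref{lem:forms},
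\[
q_k\leq\cP_k(x^{k-1},u^{k-1})^{1/2}+ce^{-K\theta_+}q_{k-1}\leq(1+ce^{-K\theta_+})q_{k-1}\qquad(2\leq k\leq R),
\]
where $c$ depends only on $R$ and the problem constants. Hence
\[
\norm{x^R}\leq\cE_Rq_R\leq\cE_R(1+ce^{-K\theta_+})^{R-1}\norm{x^0},
\]
and the theorem holds with $c_R=(1+c)^{R-1}-1$.\qed

\section{From \algname{Chebflix} to \algname{Splitflix}: proof of Theorem~\ref{th:main}}\label{app:split}

The parameters $a_i$ of \algname{Splitflix} are the limits of $a_{i,k}$ as $k\to\infty$, computed from the primed constants. The conditions on $\gamma_i$ give $\beta_i\leq\gamma_iL_i'/2\leq\tau<1$.

\paragraph{Step 1: the server.}
In this step all constants are primed, and we omit the primes. For a consistent pair, let
\[
\cP\eqdef\sum_i\frac{t_i\sqn{x-a_iu_i}}{1-a_i^2},\qquad
\cQ\eqdef\sum_i\frac{t_i\sqn{u_i-a_ix}}{1-a_i^2}.
\]
We claim that
\begin{equation}\label{eq:server}
\cP\leq(1-\zs)\cQ,\qquad D\sqn x\leq2\cQ,\qquad\sum_it_i(1-a_i)\sqn{u_i}\leq3\cQ.
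\end{equation}
By \eqref{eq:xi},
\[
\bar u^\sigma-e^{-\theta_\sigma}x=\sinh(\theta_\sigma)(x+\sigma\xi),\qquad
x-e^{-\theta_\sigma}\bar u^\sigma=e^{-\theta_\sigma}\sinh(\theta_\sigma)(x-\sigma\xi).
\]
With \eqref{eq:id}, this yields
\begin{align*}
\cQ&=\sum_\sigma\left(\frac{\chi e^{\theta_\sigma}}2\sqn{x+\sigma\xi}+\frac{t_\sigma\cV^\sigma}{1-e^{-2\theta_\sigma}}\right),\\
\cP&=\sum_\sigma\left(\frac{\chi e^{-\theta_\sigma}}2\sqn{x-\sigma\xi}+e^{-2\theta_\sigma}\frac{t_\sigma\cV^\sigma}{1-e^{-2\theta_\sigma}}\right).
\end{align*}
We have $e^{-\theta_\sigma}=e^{-2\theta}e^{\theta_{-\sigma}}$, and $\theta_\sigma\geq\theta$ whenever $\cV^\sigma\neq0$. So $\cP\leq e^{-2\theta}\cQ$, which is the first claim. Next, by convexity,
\begin{equation}\label{eq:convex}
\sqn{u_i}\leq\frac{\sqn{u_i-a_ix}}{1-a_i}+a_i\sqn x.
\end{equation}
Thus $\sqn x\leq\sum_it_i\sqn{u_i}\leq2\cQ+(1-D)\sqn x$, which is the second claim. Finally, multiply \eqref{eq:convex} by $t_i(1-a_i)$ and sum. Since $\sum_it_i(1-a_i)\leq D$, the result is at most $\cQ+D\sqn x\leq3\cQ$.

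We also record that $D=2\chi$ by \eqref{eq:id}, and that $\zs\geq\tanh\theta$. Hence
\begin{equation}\label{eq:Dz}
D\zs\geq1-s^2\geq1-s=\frac{2m}{M+m}.
\end{equation}

\paragraph{Step 2: one local step.}
We restore the primes. We claim that, conditionally on the past,
\begin{equation}\label{eq:onestep}
\mathbb{E}\sqn{z^{j+1}}\leq(1-\beta_i)\sqn{z^j}+\beta_i\sqn{y^j}+\beta_i\frac{2\gamma_iC_i}{w_i'}.
\end{equation}
Write $y=y^j$ and $G\eqdef\nabla\tilde f_i(x^\star+y)-\nabla\tilde f_i(x^\star)$. The local step is $z^{j+1}=(1-\beta_i)z^j+\beta_i\hat Z$, where $\hat Z$ has mean $Z\eqdef((M_i'+m_i')y-2G)/w_i'$. Let $\tilde y$ be the point where the gradient is drawn. Then $D_{f_i}(\tilde y,\tilde x_i^\star)=D_{\tilde f_i}(x^\star+y,x^\star)\leq\langle G,y\rangle$. Assumption~\ref{as:3} and $2\gamma_iA_i\leq\tau$ give
\begin{equation}\label{eq:var}
\beta_i\,\mathbb{E}\|\hat Z-Z\|^2=\frac{2\gamma_i}{w_i'}\,\mathbb{E}\sqn{g^j-\nabla f_i(\tilde y)}\leq\frac{2\tau}{w_i'}\langle G,y\rangle+\frac{2\gamma_iC_i}{w_i'}.
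\end{equation}

The looser constants pay for the first term on the right. Consider the affine function
\[
S(\lambda)\eqdef(\lambda-m_i')(M_i'-\lambda)-(\lambda-m_i)(M_i-\lambda).
\]
For $\lambda\in\{m_i,M_i\}$, the two factors $\lambda-m_i'$ and $M_i'-\lambda$ are both at least $\tau\lambda$, and their sum is $w_i'$. So $S(\lambda)\geq\tau\lambda w_i'/2$ at both endpoints, and hence on $[m_i,M_i]$. Choose $\lambda\in[m_i,M_i]$ with $\langle G,y\rangle=\lambda\sqn y$. Cocoercivity gives $\langle G-m_iy,M_iy-G\rangle\geq0$, so
\begin{equation}\label{eq:slack}
\sqn y-\sqn Z=\frac4{(w_i')^2}\langle G-m_i'y,M_i'y-G\rangle\geq\frac{4S(\lambda)}{(w_i')^2}\sqn y\geq\frac{2\tau}{w_i'}\langle G,y\rangle.
\end{equation}
Inserting \eqref{eq:var} and \eqref{eq:slack} into
$\mathbb{E}\|z^{j+1}\|^2\leq(1-\beta_i)\|z^j\|^2+\beta_i\sqn Z+\beta_i^2\mathbb{E}\|\hat Z-Z\|^2$
proves \eqref{eq:onestep}.

\paragraph{Step 3: one round.}
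Let $\mathbb{E}_k$ be the expectation given the history before round $k$. For every $j$ we have $y^j-a_iz^j=x^k-a_iu_i^k$. By Jensen's inequality, \eqref{eq:swap}, and the telescoping sum of \eqref{eq:onestep},
\begin{align}
\frac{\mathbb{E}_k\sqn{o_i}-\|x^k-a_iu_i^k\|^2}{1-a_i^2}
&\leq\frac1{K_i}\sum_{j=0}^{K_i-1}\mathbb{E}_k\big[\|z^j\|^2-\|y^j\|^2\big]\notag\\
&\leq\frac{\|z^0\|^2-\mathbb{E}_k\|v_i^{k+1}\|^2}{\beta_iK_i}+\frac{2\gamma_iC_i}{w_i'}.\label{eq:round}
\end{align}
Let $\cP^k,\cQ^k$ be the forms of Step~1 at $(x^k,u^k)$, and let $H^k\eqdef\sum_it_i'\|v_i^k\|^2/(\beta_iK_i)$. Then $\Psi^k=\frac2D(\cQ^k+H^k)\geq\|x^k\|^2$ by \eqref{eq:server}. The choice of $K_i$ and \eqref{eq:server} give
\begin{equation}\label{eq:warm}
\sum_i\frac{t_i'\|u_i^k\|^2}{\beta_iK_i}\leq\frac\tau3\sum_it_i'(1-a_i)\|u_i^k\|^2\leq\tau\cQ^k.
\end{equation}
Moreover, $\|z^0\|^2\leq(1-\zs')\|v_i^k\|^2+\zs'\|u_i^k\|^2$ and $o_i=u_i^{k+1}-a_ix^{k+1}$. Multiplying \eqref{eq:round} by $t_i'$ and summing, we obtain
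\begin{align*}
\mathbb{E}_k\big[\cQ^{k+1}+H^{k+1}\big]
&\leq\cP^k+(1-\zs')H^k+\tau\zs'\cQ^k+\frac{2\sum_i\gamma_iC_i}{M'+m'}\\
&\leq(1-\zeta)(\cQ^k+H^k)+\frac{2\sum_i\gamma_iC_i}{M'+m'}.
\end{align*}
We multiply by $2/D$ and iterate. By \eqref{eq:Dz}, the accumulated noise is at most
\[
\frac{4\sum_i\gamma_iC_i}{D\zeta(M'+m')}\leq\frac{2\sum_i\gamma_iC_i}{(1-\tau)^2m}\leq\frac{3\sum_i\gamma_iC_i}m.
\]
This proves \eqref{eq:main}.

\paragraph{Step 4: the rate.}
We have $w_i'=(1+\tau)w_i+\tau(2+\ks)m_i$. So $W'=(1+\tau)W+\Delta$, where $\Delta\eqdef\tau(2+\ks)m\leq3\tau(m+W_-)$ by \eqref{eq:compare}. From \eqref{eq:kappa},
$(1+\tau)W_+\leq W_+'\leq(1+\tau)W_++\Delta$,
and therefore also $W_-'\leq(1+\tau)W_-+\Delta$. It follows that $m'+W_\pm'\leq(1+4\tau)(m+W_\pm)$, and
\begin{equation}\label{eq:kprime}
\ks'=\frac{(m'+W_+')(m'+W_-')}{m'M'}\leq\frac{(1+4\tau)^2}{1-\tau}\ks\leq2\ks.
\end{equation}
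Thus $\zeta\geq\frac{(1-\tau)^{3/2}}{1+4\tau}\zs\geq(1-6\tau)\zs$, which is \eqref{eq:zeta}.

\paragraph{Step 5: the number of local steps.}
Let $\sigma=\sigma'(i)$. By \eqref{eq:id},
$\frac1{1-a_i}\leq1+\frac1{\sinh\theta_\sigma'}=1+\frac{2t_\sigma'}D$.
Together with \eqref{eq:Dz} and $1/\zs'\leq\ks'$, this gives
\[
\frac{K_i}{\zs'}\leq\frac4{\tau\beta_i(1-a_i)\zs'}\leq\frac4{\tau\beta_i}\left(\ks'+\frac{W_\sigma'}{m'}\right).
\]
By \eqref{eq:prime}, $\beta_i\geq\tau\ks\gamma_i\mu_i/2$. If $\sigma=-$, the bracket is at most $3\ks'\leq6\ks$ by \eqref{eq:compare} and \eqref{eq:kprime}, so $K_i/\zs'\leq48/(\tau^2\gamma_i\mu_i)$. If $\sigma=+$, then $W_+'=w_i'=2\alpha_i^2\beta_i/\gamma_i$ and $m'\geq(1-\tau)\alpha_i^2\mu_i$, so
\[
\frac{K_i}{\zs'}\leq\frac{16}{\tau^2\gamma_i\mu_i}+\frac8{\tau(1-\tau)\gamma_i\mu_i}\leq\frac{48}{\tau^2\gamma_i\mu_i}.
\]
Since $48\zs'=48\zeta/(1-\tau)\leq53\zeta$, the proof is complete.\qed

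\section{Proof of Corollary~\ref{cor:main}}

We have $\sqn{\tilde x_i^k-\tilde x_i^\star}=\alpha_i^2\sqn{x^k-x^\star}$. By Theorem~\ref{th:main},
\[
\frac1n\sum_i\mathbb{E}\sqn{\tilde x_i^R-\tilde x_i^\star}\leq e^{-\zeta R}\tilde\Psi^0+\frac3{n\bar\mu}\sum_i\gamma_iC_i.
\]
The stepsizes make the second term at most $\epsilon/2$. The first term is at most $\epsilon/2$ for $R=\lceil\zeta^{-1}\log(2\tilde\Psi^0/\epsilon)\rceil$, and \eqref{eq:zeta} gives \eqref{eq:rounds}. Client $i$ draws
\[
RK_i\leq\frac{53}{\tau^2\gamma_i\mu_i}\left(1+\log\frac{2\tilde\Psi^0}\epsilon\right)
\]
stochastic gradients, which is \eqref{eq:steps}. Finally, $v_i^0=u_i^0$ and \eqref{eq:warm} give $H^0\leq\tau\cQ^0$. Neither $\cQ^0$ nor $D$ depends on the stepsizes, so these affect $\tilde\Psi^0$ by a factor of at most $1+\tau$.\qed

\section{Proof of Theorem~\ref{th:lower}}

By translation, we may take $x^0=0$. We first build a quadratic instance in which each round reveals only a limited subspace. We then hide the other directions from arbitrary algorithms.

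\subsection{A quadratic instance}

\begin{lemma}\label{lem:instance}
Let $R\geq1$ and $\epsilon\in(0,1)$. There are a Euclidean space $E$ of dimension $8R+4$, symmetric operators $S_i$ on $E$ with $S_i^2=I$, vectors $b_i\in E$, and subspaces
\[
V_0=\{0\},\qquad V_{k-1}\subset V_{i,k}\subset V_k\qquad(i\in[n],\ 1\leq k\leq R),
\]
such that $b_i\in V_{i,1}$, $S_iV_{i,k}=V_{i,k}$, and the solution $\xi^\star$ of $\xi=\sum_it_i(S_i\xi+b_i)$ satisfies
\[
\dist(\xi^\star,V_R)>(1-\epsilon)\cE_R\norm{\xi^\star}.
\]
\end{lemma}

\begin{proof}
The first three steps treat two clients with weights $t_+$ and $t_-$. The last step passes to $n$ clients.

\emph{Step 1: a Green function on a cycle.}
Let $G_R$ be the dihedral group of order $2R$, with generators $r_+,r_-$ and relations $r_+^2=r_-^2=(r_+r_-)^R=1$. The edges $\{g,r_\sigma g\}$ form a cycle of length $2R$ with alternating labels (a double edge if $R=1$). Let $g_\circ$ be the vertex opposite to $1$. It equals both alternating words of length $R$, and no shorter word.

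On the group algebra $\R[G_R]$, let $\tr$ be the coefficient of $1$, and let $*$ be the linear extension of $g\mapsto g^{-1}$. Then $\tr(XY)=\tr(YX)$, and the group elements are orthonormal for $\langle X,Y\rangle\eqdef\tr(X^*Y)$. The element
\[
B\eqdef1-t_+r_+-t_-r_-
\]
acts by left multiplication as a symmetric positive definite operator, since $t_++t_-<1$. So $B^{-1}$ and $B^{\pm1/2}$ are polynomials in $B$, and they are fixed by $*$.

Give the edges labeled $\sigma$ the length $\theta_\sigma$. Cut the cycle at $g_\circ$, lay it on the interval $[-R\theta,R\theta]$, and let $\ell(g)$ be the position of $g$. The two arcs from $1$ to $g_\circ$ have lengths $R\theta\pm\eta_R$, so $|\ell(1)|=\eta_R$. Let $\varphi\eqdef\sum_g\cosh(\ell(g))\,g$, which is well defined because $\cosh$ is even. By \eqref{eq:id},
\[
t_\sigma\cosh(\ell-\theta_\sigma)+t_{-\sigma}\cosh(\ell+\theta_{-\sigma})=\cosh\ell\qquad\text{for all }\ell\in\R\text{ and both signs }\sigma.
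\]
Thus $B\varphi$ is supported on $g_\circ$, and $\varphi$ is a nonzero multiple of $B^{-1}g_\circ$. Comparing its coefficients at $1$ and at $g_\circ$, we find
\begin{equation}\label{eq:green}
\frac{\tr(B^{-1}g_\circ)}{\tr(B^{-1})}=\frac{\cosh\eta_R}{\cosh R\theta}=\cE_R.
\end{equation}

\emph{Step 2: a hidden direction.}
Let $X\eqdef B^{-1/2}$ and $Y\eqdef g_\circ B^{-1/2}$. By the trace property and \eqref{eq:green},
\begin{equation}\label{eq:XY}
\sqn X=\sqn Y=\tr(B^{-1}),\qquad
\langle X,Y\rangle=\cE_R\sqn X,\qquad
\langle Y,gB^{1/2}\rangle=\begin{cases}1&g=g_\circ,\\0&g\neq g_\circ.\end{cases}
\end{equation}

\emph{Step 3: masking the first round.}
Let $E_0\eqdef\R[G_R]\oplus\R[G_{R+1}]$, and let $S_\sigma$ be left multiplication by $r_\sigma$ on both summands. For $\Lambda>0$, put
\[
b_+\eqdef\frac{(B^{1/2},\Lambda\cdot1)}{t_+},\qquad b_-\eqdef\frac{(0,-\Lambda\cdot1)}{t_-}.
\]
The solution of $\xi=\sum_\sigma t_\sigma(S_\sigma\xi+b_\sigma)$ is $(X,0)$. Define subspaces by
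\[
F_{\sigma,1}\eqdef\operatorname{span}(b_\sigma,S_\sigma b_\sigma),\qquad
F_k\eqdef F_{+,k}+F_{-,k},\qquad
F_{\sigma,k+1}\eqdef F_k+S_\sigma F_k.
\]
Each $F_{\sigma,k}$ is invariant under $S_\sigma$. Let $\mathsf w_\sigma$ be the alternating word of length $R$ whose rightmost letter is $r_\sigma$. Then $F_R$ lies in the span of $\mathsf w_+b_+$, $\mathsf w_-b_-$, and the vectors $\mathsf wb_\pm$ for alternating words $\mathsf w$ of length less than $R$. Distinct alternating words of length at most $R$ are distinct in $G_{R+1}$. With \eqref{eq:XY}, this shows that $(Y,-\mathsf w_+/\Lambda)$ is orthogonal to all of these vectors. Hence
\begin{equation}\label{eq:dist}
\dist\big((X,0),F_R\big)\geq\frac{\cE_R\sqn X}{(\sqn X+\Lambda^{-2})^{1/2}},
\end{equation}
which exceeds $(1-\epsilon)\cE_R\norm X$ for large $\Lambda$.

\emph{Step 4: from two clients to $n$.}
We choose orthogonal projectors $\Pi_i^+$ on $\R^2$ with $\sum_it_i\Pi_i^+=t_+I$. If there is a dominant client, it receives $I$ and the others receive $0$. Otherwise, no $t_i$ exceeds the sum of the others. The $t_i$ are then the side lengths of a closed, possibly degenerate, planar polygon, so there are angles $\vartheta_i$ with $\sum_it_i(\cos2\vartheta_i,\sin2\vartheta_i)=0$. The projectors onto the lines with angles $\vartheta_i$ satisfy $\sum_it_i\Pi_i^+=\frac s2I=t_+I$.

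Let $\Pi_i^-\eqdef I-\Pi_i^+$, so that $\sum_it_i\Pi_i^-=t_-I$. Fix a unit vector $e_1\in\R^2$. On $E\eqdef E_0\otimes\R^2$, define
\[
S_i\eqdef\sum_\sigma S_\sigma\otimes\Pi_i^\sigma,\quad
b_i\eqdef\sum_\sigma b_\sigma\otimes\Pi_i^\sigma e_1,\quad
V_{i,k}\eqdef\sum_\sigma F_{\sigma,k}\otimes\ran\Pi_i^\sigma,\quad
V_k\eqdef F_k\otimes\R^2.
\]
Each $S_i$ is a symmetric involution, and the inclusions and invariances are inherited from the $F_{\sigma,k}$. Moreover, $\sum_it_iS_i=(\sum_\sigma t_\sigma S_\sigma)\otimes I$ and $\sum_it_ib_i=(\sum_\sigma t_\sigma b_\sigma)\otimes e_1$. So $\xi^\star=(X,0)\otimes e_1$, and \eqref{eq:dist} completes the proof.
\end{proof}

\subsection{Extension to all randomized algorithms}

\paragraph{The functions.}
Let $q\eqdef\dim E$. The spaces $V_{i,1}\subset\cdots\subset V_{i,R}$ are invariant under the symmetric operator $S_i$. So $\ker(S_i+I)$ has an orthonormal basis $\mathcal B_i$ each of whose elements is, for every $k$, either in $V_{i,k}$ or orthogonal to it. We have $S_i=I-2\sum_{v\in\mathcal B_i}vv^\top$.

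For $\nu\in(0,1)$ and a unit vector $v$, let
\[
\psi_v(x)\eqdef\max\big(|\langle v,x\rangle|-\nu\norm x,\,0\big)^2.
\]
This function is continuously differentiable. Its gradient is positively homogeneous of degree one and locally Lipschitz away from $0$, hence Lipschitz. Where $|\langle v,x\rangle|\leq\nu\norm x$, its value and gradient vanish. Elsewhere, with $h(x)\eqdef|\langle v,x\rangle|-\nu\norm x$, its Hessian is $2\nabla h\nabla h^\top+2h\nabla^2h$. This is within $8\nu$ of $2vv^\top$ in operator norm, because $\|\nabla h\nabla h^\top-vv^\top\|\leq3\nu$ and $\|h\nabla^2h\|\leq\nu$.

Let $U:E\to\R^d$ be a uniformly random linear isometry, independent of the seed. Define
\[
\Phi_i(x)\eqdef\frac{\frac12\sqn x-\sum_{v\in\mathcal B_i}\psi_{Uv}(x)}{1+8q\nu}+\langle Ub_i,x\rangle,\qquad
\tilde f_i(x)\eqdef\frac{M_i+m_i}4\sqn x-\frac{w_i}2\Phi_i(x).
\]
Almost everywhere, the Hessian of the numerator is within $8q\nu$ of an orthogonal reflection. So $\nabla\Phi_i$ is nonexpansive, $\tilde f_i$ is $M_i$-smooth and $m_i$-strongly convex, and $N_i=\nabla\Phi_i$. Let $x_i^\star$ be the minimizer of $\tilde f_i$, and set
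\[
f_i(y)\eqdef\tilde f_i\big((y-(1-\alpha_i)x_i^\star)/\alpha_i\big).
\]
Then $f_i$ satisfies Assumption~\ref{as:1}, is minimized at $x_i^\star$, and yields $\tilde f_i$ in \eqref{eq:FLIX}. Client $i$ knows $x_i^\star$, so we may regard its queries as queries to $\tilde f_i$.

\paragraph{The solution.}
We have $N_i(U\xi)=UN_i^\nu(\xi)$ for nonexpansive maps $N_i^\nu$ on $E$ that depend on neither $U$ nor $d$. As $\nu\to0$, they converge pointwise to $\xi\mapsto S_i\xi+b_i$. Thus $x^\star=U\xi^\nu$, where $\xi^\nu$ is the fixed point of the $s$-contraction $\sum_it_iN_i^\nu$, and
\[
\norm{\xi^\nu-\xi^\star}\leq\frac1{1-s}\Big\|\sum_it_iN_i^\nu(\xi^\star)-\xi^\star\Big\|\longrightarrow0.
\]
By Lemma~\ref{lem:instance}, we can fix $\nu$, independently of $d$, such that
\begin{equation}\label{eq:nu}
\dist(\xi^\nu,V_R)-\nu\norm{\xi^\nu}\geq(1+\nu)(1-\epsilon)\cE_R\norm{\xi^\nu}>0.
\end{equation}
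Let $v_\circ$ be the unit vector along the component of $\xi^\nu$ orthogonal to $V_R$.

\paragraph{A truncated run.}
Define $\tilde f_{i,k}$ like $\tilde f_i$, keeping only the terms with $v\in\mathcal B_i\cap V_{i,k}$. This function is also strongly convex, and it depends on $U$ only through the restriction $U|_{V_{i,k}}$. It has the same value and gradient as $\tilde f_i$ at every $x$ such that
\begin{equation}\label{eq:good}
|\langle Uv,x\rangle|\leq\nu\norm x\qquad\text{for all }v\in\mathcal B_i\text{ orthogonal to }V_{i,k}.
\end{equation}
The function $\tilde f_{i,1}$ is invariant under the reflection that fixes $UV_{i,1}$ and negates its orthogonal complement. Its unique minimizer therefore lies in $UV_{i,1}$, satisfies \eqref{eq:good} with $k=1$, and equals $x_i^\star$. So $x_i^\star$ depends only on $U|_{V_{i,1}}$.

Run the algorithm with the queries of client $i$ in round $k$ answered by $\tilde f_{i,k}$. We use induction on $k$ and the inclusions $V_{k-1}\subset V_{i,k}\subset V_k$. The queries of client $i$ in round $k$ are functions of the seed and $U|_{V_{i,k}}$, and everything known after round $k$ is a function of the seed and $U|_{V_k}$.

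Let $v$ be a unit vector orthogonal to $V_{i,k}$. Given the seed and $U|_{V_{i,k}}$, the vector $Uv$ is uniform on the unit sphere of a space of dimension at least $d-q$. By Markov's inequality, a given query $x$ of client $i$ in round $k$ has $|\langle Uv,x\rangle|>\nu\norm x$ with probability at most $1/(\nu^2(d-q))$. The same bound applies to $v_\circ$ and the output $\hat x$. Take
\[
d\geq q+\frac{nRKq+1}{\epsilon\nu^2}.
\]
By the union bound, with probability at least $1-\epsilon$, all queries satisfy \eqref{eq:good} and $|\langle Uv_\circ,\hat x\rangle|\leq\nu\norm{\hat x}$. On this event, the truncated run coincides with the true run, and
\[
\norm{\hat x-x^\star}\geq\langle Uv_\circ,x^\star-\hat x\rangle\geq\dist(\xi^\nu,V_R)-\nu\norm{x^\star}-\nu\norm{\hat x-x^\star}.
\]
By \eqref{eq:nu}, $\norm{\hat x-x^\star}\geq(1-\epsilon)\cE_R\norm{x^\star}$. The probability so far is over both $U$ and the seed. By Fubini's theorem, there is a fixed $U$ for which it is at least $1-\epsilon$ over the seed alone.\qed

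\begin{remark}\label{rem:psi}
A large $\Lambda$ makes the local gradients large, which $\Psi^0$ would register. The rate is also optimal with $\Psi^0$ as the initial error. Take $\Lambda=1$. We have $\tr B=1$, and the Neumann series gives $\sqn X=\tr(B^{-1})\geq1$. So the right side of \eqref{eq:dist} is at least $\cE_R\norm X/\sqrt2$, and $\norm{b_i}\leq\sqrt2\norm{\xi^\star}/t_-$. The same proof then gives Theorem~\ref{th:lower} with $\cE_R/\sqrt2$ in place of $\cE_R$, on instances with $\|\nabla\tilde f_i(x^0)\|\leq(w_i/t_-)\norm{x^0-x^\star}$. On these instances $\Psi^0\leq c\sqn{x^0-x^\star}$, with $c$ independent of $R$ and $d$. Since $\cE_R^2\geq e^{-2R\theta}=(1-\zs)^R$, letting $R\to\infty$ rules out every $\zeta>\zs$.
\end{remark}

\end{document}
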